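# Directional Corrections with an Angle Margin: Bounds Independent of the Number of Weights, and the Optimal Rate for Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can learn a cost function from corrections that show a direction but no magnitude. Existing methods turn each correction into one half-space of cost weights, so their guarantees grow with the number of weights. We remove this dependence when corrections have an angle margin. We assume that the cost is affine in a weight from a known compact convex set. We also assume that each correction has cosine at least a known $\gamma>0$ with the negative gradient in the inputs it addresses. Corrections are otherwise adversarial. We give a deterministic algorithm that reaches a trajectory where this gradient has norm at most $\epsilon$ within $O(\gamma^{-2}\mathcal D)$ corrections. Here $\mathcal D$ is a multiscale eluder dimension of the gradient model at scale $\gamma\epsilon/16$.

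An unknown quadratic cost in $N$ inputs has about $N^2/2$ weights. For normalized quadratics with condition number at most $1/\epsilon$ and whole-trajectory corrections, we prove that the deterministic minimax number of corrections is $\Theta(N\min\{N,\gamma^{-2}\}\log(1/\epsilon))$, provided $N\ge8$, $\epsilon\le N^{-24}$ and $\epsilon\le\gamma\le1/12$. For every convex model of adversarially chosen tracking tasks, we also show that a deterministic robot gains only a constant factor from receiving gradients, magnitudes included, with a fixed small relative error. This comparison holds up to a change of the tolerance by a factor of order $\mathcal D/\gamma$.

## I. Introduction

A person watching a robot can often tell which way its motion should change without being able to say by how much. Jin, Murphey, Lu and Mou [1] built a learning method on this observation. The robot plans with its current guess of the cost weights, and the user indicates an improving direction. This gives a hyperplane through the guess, and the robot discards the weights on the wrong side. For $r$ weights in a box of radius $R$, the bound stated in [1] is of order $r^2\log(R/\epsilon)$ corrections to reduce the volume of the search space to $(2\epsilon)^r$. Two questions remain.

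First, must the user's effort grow with the number of weights? Optimal cutting-plane methods need order $r\log(1/\epsilon)$ cuts, and expressive models have many weights. If the dynamics and costs of a linear–quadratic task are both unknown, the natural linear model is a general quadratic in the $N$ inputs of the trajectory. Then $r\approx N^2/2$, although $N+1$ exact gradients would determine the cost completely.

Second, how much is lost by asking only for a direction? Directions are easier to give than magnitudes, but one would like to know that this ease is not paid for by many more corrections.

This paper addresses both questions when each correction lies within a fixed acute angle of the negative gradient. An angle of $89^\circ$ is allowed, and the error within that angle may be adversarial. The proposed method has two features.

(I) It treats a correction as a *cone* that constrains the whole gradient vector. The number of corrections is then governed by how many gradient measurements the model needs, regardless of how many numbers each measurement contains.

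(II) Its guarantee concerns the executed trajectories, and it comes with matching lower bounds for quadratic costs and for tracking tasks.

### A. Related Work

*1) Learning from corrections.* Coactive learning [2] and learning from physical interaction [3] use the magnitude of each correction. The directional model and the plan–correct–update loop used here come from [1].

*2) Cutting planes.* The inscribed ellipsoid method [4] and Vaidya's method [5] use $O(r\log(1/\epsilon))$ half-space cuts, up to a factor of $r$ inside the logarithm. Second-order cone cuts have been used with analytic centers [7]. Our accounting follows Atkinson and Vaidya [6], who insert shallow cuts and charge each removal to the growth of a slack. Our version has no determinant or volume in its potential, which is why $r$ does not enter.

Low-regret cutting planes [8] bound the sum of the errors. Recent algorithms attain $O(r)$ [9] and $O(\sqrt r)$ [10] on the unit ball. The active metric stretches of [10] play a role similar to our active set. Those results concern scalar cuts, and the count of $\epsilon$-errors implied by a regret bound grows as $1/\epsilon$.

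*3) Inexact gradients.* A gradient with relative error $\eta<1$ has angle margin $\sqrt{1-\eta^2}$. Gradient methods tolerate such errors at rates polynomial in the condition number [13], [14]. A fixed relative error rules out the usual accelerated rate on quadratics whose dimension is proportional to the number of steps [15]. The best bound we know that is logarithmic in the condition number comes from cutting planes in weight space, and it is quadratic in $N$.

*4) Eluder dimension.* Our complexity measure is a multiscale form of the eluder dimension of Russo and Van Roy [11], which was extended to vector outputs in [12]. The grouping step in Theorem 1 and the determinant bound in Lemma 1 adapt arguments from [11].

### B. Contributions

(I) For every compact convex set of weights and every known margin $\gamma$, we bound the number of corrections by $O(\gamma^{-2})$ times the multiscale eluder dimension (Theorem 1). Suppose the gradient is an unknown matrix times $d$ known features and corrections address the whole trajectory. The bound is then $O(d\gamma^{-2}\log(B/(\gamma\epsilon)))$, where $B$ bounds the size of the model. The number of rows of the matrix does not appear.

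(II) For a single unknown quadratic, we determine the deterministic minimax number of corrections up to a universal constant, in the parameter range given in the abstract (Theorem 2). A constant margin reduces the dependence on $N$ from quadratic to linear. A margin of order $N^{-1/2}$ does not.

(III) For every convex model of tracking tasks, the same dimension is a lower bound for deterministic robots at a smaller tolerance. This holds even if the user reports gradients with a small constant relative error (Theorem 3).

Section II formulates the problem. Section III describes the algorithm, Section IV proves its convergence, and Section V gives the lower bounds. Section VI concludes. The appendices contain two proofs and a discussion of the assumptions.

## II. Problem Formulation

A trajectory is specified by its input sequence $u\in\mathbb R^N$. A task $c$ fixes data such as the initial state and the goal. After the dynamics are substituted, the cost is a function $J_c(u,\theta)$ that is differentiable in $u$. It need not be convex in $u$.

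The weight $\theta$ lies in a known compact convex subset $\Theta$ of a normed space. We assume that $\nabla_uJ_c(u,\theta)$ is continuous and affine in $\theta$, as it is for the weighted-feature costs of [1]. For each $(c,\theta)$, a planner returns a trajectory with $\nabla_uJ_c(u,\theta)=0$. The user's weight $\theta^*\in\Theta$ is unknown.

A correction addresses a subspace $V\subseteq\mathbb R^N$ from a family fixed by the interface. Examples are one key, one time step, or the whole trajectory. A *probe* is a triple $x=(c,u,V)$ in which $u$ is the planner's output for task $c$ and some weight. Define
$$z(x,\theta)=-P_V\nabla_uJ_c(u,\theta),$$
where $P_V$ is the orthogonal projection. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

At iteration $k$ the robot receives a task $c_k$ and executes the plan $u_k$ for its guess $\theta_k$. The user returns a subspace $V_k$ and a unit vector $a_k\in V_k$. Executions that draw no correction are not counted. Put
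$$x_k=(c_k,u_k,V_k),\qquad z_k(\theta)=z(x_k,\theta),\qquad e_k=|z_k(\theta^*)|.$$
We call $e_k$ the *residual*; the robot does not observe it. Planning gives $z_k(\theta_k)=0$. Our assumption on the user is that, for a known $\gamma\in(0,1]$,
$$\langle a_k,z_k(\theta^*)\rangle\ \ge\ \gamma\,|z_k(\theta^*)|\ >\ 0. \tag{1}$$
Tasks and corrections may depend arbitrarily on the past.

The **problem of interest** is to bound the number of corrections made at residuals above a tolerance $\epsilon$.

**Remark 1.** The choice $V_k=\operatorname{span}(a_k)$ with $\gamma=1$ gives exactly the half-space assumption of [1]. The residual is then the slope of the cost along the correction. For $V_k=\mathbb R^N$, which we call a *whole-trajectory correction*, the residual is the full gradient norm. Some margin is needed to control this norm. If $J=\frac12|u-\theta|^2$ and the user only corrects the first input, the other coordinates of $\theta^*$ are never learned, although the volume of the search space may tend to zero.

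**Definition 1 (Multiscale eluder dimension).** Probes $x_1,\dots,x_n$ with scales $s_1,\dots,s_n>0$ are *independent* if for every $j$ there are $\theta_j,\theta_j'\in\Theta$ such that $\Delta_j(x)=z(x,\theta_j)-z(x,\theta_j')$ satisfies
$$\sum_{i<j}\frac{|\Delta_j(x_i)|^2}{s_i^2}\ \le\ 1\ \le\ \frac{|\Delta_j(x_j)|^2}{s_j^2}. \tag{2}$$
Let $\mathcal D(\epsilon)$ be the supremum of the lengths of independent sequences whose scales are all at least $\epsilon$.

Thus $\mathcal D(\epsilon)$ counts gradient measurements, each with an error bar, such that none can be predicted to within its error bar from the earlier ones.

**Lemma 1.** The bound $\mathcal D(\epsilon)\le10\,d\ln(2+2B/\epsilon)$ holds in each of the following cases.

(a) $\Theta\subset\mathbb R^d$, $z(x,\theta)-z(x,\theta')=G(x)(\theta-\theta')$, and $\operatorname{diam}(\Theta)\sup_x\|G(x)\|\le B$.

(b) $z(x,\theta)-z(x,\theta')=W_{\theta,\theta'}\,\phi(x)$ with $\phi(x)\in\mathbb R^d$, and $\sup\|W_{\theta,\theta'}\|\cdot\sup|\phi(x)|\le B$.

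The proof is in Appendix A. In case (b) the model may have $Nd$ weights, but the dimension bound involves only $d$.

## III. The Algorithm and Its Geometry

### A. A Cone and a Score for Each Correction

By (1), the true weight belongs to each of the compact convex sets
$$\Omega_0=\Theta,\qquad \Omega_k=\{\theta\in\Omega_{k-1}:\ \langle a_k,z_k(\theta)\rangle\ge\gamma|z_k(\theta)|\}. \tag{3}$$

Let $\psi$ be the Huber function [18]: $\psi(v)=\frac12|v|^2$ for $|v|\le1$, and $\psi(v)=|v|-\frac12$ otherwise. It is convex and continuously differentiable, with $|\nabla\psi|\le1$. The algorithm assigns to correction $i$ a scale $s_i>0$ and a concave *score*
$$\ell_i(\theta)=\frac{\langle a_i,v_i(\theta)\rangle}{\gamma}-\psi(v_i(\theta)),\qquad v_i(\theta)=\frac{z_i(\theta)}{s_i}. \tag{4}$$
It keeps a set $S$ of active corrections and maximizes $F=\sum_{i\in S}\ell_i$.

Write $D_\psi(v',v)=\psi(v')-\psi(v)-\langle\nabla\psi(v),v'-v\rangle\ge0$.

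**Lemma 2.**

(a) For $\theta\in\Omega_i$,
$$\tfrac12\min\{1,|v_i(\theta)|\}\le\ell_i(\theta)\le\langle a_i,v_i(\theta)\rangle/\gamma.$$

(b) If $\hat\theta$ maximizes $F$ over a convex set $\Omega$, then for every $\theta\in\Omega$,
$$F(\hat\theta)-F(\theta)\ge\sum_{i\in S}D_\psi\big(v_i(\theta),v_i(\hat\theta)\big).$$

(c) If $|v|\le\frac12$, then $D_\psi(v',v)\ge\frac12\min\{|v'-v|,\frac12\}^2$.

*Proof.* For (a), the cone constraint gives $\ell_i\ge|v_i|-\psi(v_i)\ge\frac12\min\{1,|v_i|\}$. The upper bound follows from $\psi\ge0$.

For (b), each $v_i$ is affine. Hence $F(\theta)-F(\hat\theta)$ equals the derivative of $F$ at $\hat\theta$ along $\theta-\hat\theta$, minus the displayed sum. That derivative is nonpositive.

For (c), follow a ray starting at $v$. Up to distance $\frac12$ it stays in the unit ball, where $D_\psi(v',v)=\frac12|v'-v|^2$. Beyond that distance, $D_\psi(\cdot,v)$ is nondecreasing along the ray by convexity. ∎

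### B. Outline of the Algorithm

> **Main Algorithm.** Choose $\beta\in(0,1)$ and set $\delta=\beta/8$. Start with $S=\emptyset$, $F=0$ and any $\theta_1\in\Theta$. Iteration $k$ has three steps.
>
> **Step 1 (plan and cut).** Execute the plan for $\theta_k$, receive $(V_k,a_k)$, and form $\Omega_k$ by (3).
>
> **Step 2 (insert).** Find
> $$\theta_k'\in\arg\max\{\langle a_k,z_k(\theta)\rangle:\ \theta\in\Omega_k,\ F(\theta)\ge F(\theta_k)-\delta\}. \tag{5}$$
> Set $s_k=\langle a_k,z_k(\theta_k')\rangle/(\gamma\delta)$ and add $k$ to $S$.
>
> **Step 3 (recenter and remove).** Find a maximizer $\hat\theta$ of $F$ over $\Omega_k$. If some $i\in S$ has $|v_i(\hat\theta)|\ge\frac12$, remove one such $i$ from $S$ and repeat this step. Otherwise set $\theta_{k+1}=\hat\theta$.

A removal deletes only the score. The cone constraint remains, and a removed index never returns.

The algorithm is well defined. Since $z_k(\theta_k)=0$, both $\theta_k$ and $\theta^*$ lie in $\Omega_k$. Points of the open segment between them that are close enough to $\theta_k$ are feasible in (5), and their objective value is positive by (1). Hence $s_k>0$. Step 3 ends because $S$ is finite. At the start of every iteration,
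$$\theta_k\text{ maximizes }F\text{ over }\Omega_{k-1},\qquad |v_i(\theta_k)|<\tfrac12\quad\text{for all }i\in S. \tag{6}$$

### C. Geometric Interpretation

By (6), $F$ is exactly a concave quadratic near the current guess. Its second-order part is
$$-\tfrac12\sum_{i\in S}|z_i(\theta)-z_i(\theta_k)|^2/s_i^2.$$
A least-squares fit would have the same curvature if the *entire vector* $z_i$ had been measured with error bar $s_i$.

The margin makes this curvature affordable. Inside the cone, the component along $a_i$ controls the whole vector, so the linear term of (4) always outweighs the penalty.

The robot does not know the correct error bar. It guesses one in Step 2 and withdraws the guess in Step 3 if the estimate later moves too far. The next section shows that only a small fraction of these guesses can be withdrawn or be too small.

## IV. Convergence Analysis

### A. Insertion and Removal

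The potential is the maximum $U$ of the current $F$ over the current search space.

**Lemma 3.** Steps 1 and 2 together increase $U$ by at most $\delta$. Moreover, if $S$ is the active set before $k$ is inserted, then
$$\sum_{i\in S}\frac{|z_i(\theta_k')-z_i(\theta_k)|^2}{s_i^2}\le2\delta,\qquad |z_k(\theta_k')-z_k(\theta_k)|\ge\gamma\delta s_k. \tag{7}$$

*Proof.* Let $F$ be the sum before insertion. Take $\theta\in\Omega_k$ and put $t=F(\theta_k)-F(\theta)\ge0$ and $\lambda=\delta/\max\{\delta,t\}$.

By concavity, $\theta_k+\lambda(\theta-\theta_k)$ is feasible in (5). At that point $z_k$ equals $\lambda z_k(\theta)$. Therefore $\lambda\langle a_k,z_k(\theta)\rangle\le\gamma\delta s_k$, and Lemma 2(a) gives $\ell_k(\theta)\le\max\{\delta,t\}$. It follows that
$$F(\theta)+\ell_k(\theta)\le F(\theta_k)-t+\max\{\delta,t\}\le F(\theta_k)+\delta.$$
This proves the first claim.

Next, (5), (6) and Lemma 2(b),(c) give
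$$\sum_{i\in S}\tfrac12\min\{|v_i(\theta_k')-v_i(\theta_k)|,\tfrac12\}^2\le\delta<\tfrac18.$$
No minimum in this sum can equal $\frac12$, so the first inequality of (7) follows. The second follows from the definition of $s_k$ and $z_k(\theta_k)=0$. ∎

**Lemma 4.** Each removal decreases $U$ by at least $\frac18$.

*Proof.* Suppose $i$ is removed at the maximizer $\hat\theta$. Fix $\theta\in\Omega_k$ and write $v=v_i(\hat\theta)$ and $v'=v_i(\theta)$. Lemma 2(b) gives
$$F(\theta)-\ell_i(\theta)\le F(\hat\theta)-\big[\ell_i(\theta)+D_\psi(v',v)\big].$$
The bracket equals
$$\Big(\frac{\langle a_i,v'\rangle}{\gamma}-\langle\nabla\psi(v),v'\rangle\Big)+\Big(\langle\nabla\psi(v),v\rangle-\psi(v)\Big).$$
The first term is nonnegative, because $\langle a_i,v'\rangle\ge\gamma|v'|$ and $|\nabla\psi|\le1$. The second equals $\frac12\min\{|v|,1\}^2\ge\frac18$. Maximizing over $\theta$ completes the proof. ∎

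### B. Number of Corrections

**Theorem 1.** Under the assumptions of Section II, the Main Algorithm satisfies, for all $k\ge1$ and all $\epsilon>0$,
$$\#\{i\le k:\ e_i>\epsilon\}\ \le\ \beta k+\Big\lceil\frac{16}{\beta\gamma^2}\Big\rceil\,\mathcal D\Big(\frac{\beta\gamma\epsilon}{8}\Big). \tag{8}$$
In particular, if $\beta=\frac12$ and $e_1,\dots,e_k$ all exceed $\epsilon$, then
$$k\le66\,\gamma^{-2}\,\mathcal D(\gamma\epsilon/16). \tag{9}$$

*Proof.* Consider the state after iteration $k$. Let $n_0$ be the number of removed indices, and let $n_1$ be the number of active indices with $e_i\ge s_i$.

Initially $U=0$, so Lemmas 3 and 4 give $U\le\delta k-n_0/8$. Since $\theta^*\in\Omega_k$, Lemma 2(a) gives $U\ge F(\theta^*)\ge n_1/2$. Hence
$$n_0+n_1\le8\delta k=\beta k. \tag{10}$$

Every other index with $e_i>\epsilon$ belongs to $I=\{i\in S:s_i>\epsilon\}$. If $i<j$ are in $I$, then $i$ was active when $j$ was inserted. Put $\tilde s_i=\gamma\delta s_i$ and $\Delta_j(x)=z(x,\theta_j')-z(x,\theta_j)$. By (7), every $j\in I$ satisfies
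$$\sum_{i\in I,\ i<j}\frac{|\Delta_j(x_i)|^2}{\tilde s_i^2}\le\frac{2}{\gamma^2\delta},\qquad|\Delta_j(x_j)|\ge\tilde s_j.$$

Distribute $I$, in increasing order, among $\lceil2/(\gamma^2\delta)\rceil$ groups. When $j$ is considered, some group contributes at most $1$ to the sum above. Place $j$ in that group.

Each group is then independent in the sense of (2), with scales at least $\gamma\delta\epsilon$. Thus
$$|I|\le\lceil2/(\gamma^2\delta)\rceil\,\mathcal D(\gamma\delta\epsilon).$$
Together with (10), this proves (8). For (9), the left side of (8) equals $k$, and $2\lceil32/\gamma^2\rceil\le66/\gamma^2$. ∎

**Corollary 1.** In either case of Lemma 1, let $\beta=\frac12$. If the user corrects only when the residual exceeds $\epsilon$, then the total number of corrections over any sequence of tasks is at most
$$660\,d\,\gamma^{-2}\ln\Big(2+\frac{32B}{\gamma\epsilon}\Big).$$

**Remark 2.** With whole-trajectory corrections, case (b) covers two common models.

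- For a desired motion $W\phi(c)$ and the cost $\frac12|u-W\phi(c)|^2$, the number $d$ counts the task features. The horizon enters only through $B$ and $\gamma$.
- For a strongly convex linear–quadratic task with unknown dynamics, the gradient is an unknown affine function of $u$ and of the initial state in $\mathbb R^n$. Thus $d=N+n+1$.

**Remark 3.** The algorithm does not use $\epsilon$, and it can select a good trajectory even if the user never stops correcting. Consider one $\mu$-strongly convex task with whole-trajectory corrections. Take $\beta=\frac14$ and $k>4\lceil64/\gamma^2\rceil\mathcal D(\gamma\epsilon/32)$. By (8), more than half of the executed trajectories lie within $\epsilon/\mu$ of the optimum. Select a trajectory that has more than half of them within distance $2\epsilon/\mu$. It lies within $3\epsilon/\mu$ of the optimum.

## V. Optimality

### A. Quadratic Costs

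Consider a single task with whole-trajectory corrections and
$$J(u)=\tfrac12u^{\mathsf T}Hu-b^{\mathsf T}u,\qquad \epsilon I\preceq H\preceq I,\qquad|b|\le1. \tag{11}$$
Both $H$ and $b$ are unknown. Let $K(N,\gamma,\epsilon)$ be the smallest worst-case number of corrections that a deterministic robot needs before it executes a trajectory with $|\nabla J(u)|\le\epsilon$. In this definition the robot may execute arbitrary trajectories.

**Theorem 2.** For $N\ge8$, $\epsilon\le N^{-24}$ and $\epsilon\le\gamma\le\frac1{12}$,
$$K(N,\gamma,\epsilon)=\Theta\big(N\min\{N,\gamma^{-2}\}\log(1/\epsilon)\big),$$
with universal constants. The upper bound $O(N\gamma^{-2}\log(2/(\gamma\epsilon)))$ holds for all $N$ and all $\gamma,\epsilon\in(0,1]$.

*Proof of the upper bounds.* The pairs $(H,b)$ in (11) form a compact convex set, and every plan has $|u|\le1/\epsilon$. The negative gradient $b-Hu$ is a matrix times $\phi=(u,1)$. Lemma 1(b) applies with $d=N+1$ and $B=6/\epsilon$, so (9) gives $O(N\gamma^{-2}\log(2/(\gamma\epsilon)))$.

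Alternatively, the robot can treat each correction as addressing only $\operatorname{span}(a_k)$. The margin is then $1$, and the residual exceeds $\gamma\epsilon$ whenever $|\nabla J|>\epsilon$. Lemma 1(a) applies with $d=N(N+3)/2$ and $B=2\sqrt{N+4}/\epsilon$. In the stated range this gives $O(N^2\log(1/\epsilon))$. ∎

For the lower bound we hide the classical resisting oracle for linear systems [16] behind an unknown linear constraint. The robot must learn that constraint to high accuracy for each useful query to the oracle.

*Proof of the lower bound.* Set
$$q=\min\{\lfloor(12\gamma)^{-2}\rfloor,\lfloor N/2\rfloor\}\ge1,\qquad n=N-q,$$
$$\omega=(n+1)^{-4},\qquad\tau=\omega/10,\qquad\mu=15\epsilon/\omega\le1.$$

*The costs.* Write $u=(v,y)\in\mathbb R^n\times\mathbb R^q$. We use $J=f/3$, where
$$f(v,y)=\tfrac12|y-Wv|^2+\mu\big(\tfrac12v^{\mathsf T}Av-b_1^{\mathsf T}v\big),\qquad\|W\|\le1.$$
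Here $b_1,\dots,b_n$ is an orthonormal basis chosen during the interaction, and
$$Ab_i=\tfrac14(2b_i-b_{i-1}-b_{i+1}),\qquad b_0=b_{n+1}=0.$$

The eigenvalues of $A$ are $\sin^2\frac{i\pi}{2(n+1)}\in[(n+1)^{-2},1]$. Also $|v|^2+|y|^2\le3|v|^2+2|y-Wv|^2$. Hence the Hessian of $f$ lies between $\frac{\mu}{3(n+1)^2}I$ and $3I$, so $J$ satisfies (11).

With $\zeta=y-Wv$, we have
$$\nabla f=\big(\mu(Av-b_1)-W^{\mathsf T}\zeta,\ \zeta\big),\qquad|\zeta|\le|\nabla f|\le\sqrt2\,|\zeta|+\mu|Av-b_1|. \tag{12}$$

*The basis.* Some rounds will be called *reveals*. After $j$ reveals the adversary has fixed $b_1,\dots,b_{2j+1}$. This determines $A$ on $L_j=\operatorname{span}(b_1,\dots,b_{2j})$. There is room for $j_0=\lfloor(n-1)/2\rfloor\ge N/8$ reveals.

The point $v^*=A^{-1}b_1$ has coordinates $4(n+1-i)/(n+1)$ in this basis. For $j\le j_0$ and $\bar v\in L_j$, the last coordinate gives $|\bar v-v^*|\ge4/(n+1)$. Therefore
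$$1+|\bar v|\le1+4\sqrt n+|\bar v-v^*|\le(n+1)^2|\bar v-v^*|.$$
It follows that
$$|A\bar v-b_1|\ge\omega(1+|\bar v|)\qquad\text{for all }\bar v\in L_j. \tag{13}$$

*The responses.* Let $\nu$ be the measure under which $W$ has independent centered Gaussian entries of variance $1/(2qn)$. The adversary keeps a set of candidate matrices. Initially this is $\{\|W\|_F\le1\}$, which has measure at least $\frac12$ by Markov's inequality. Given a trajectory $(v,y)$, put $\rho=1+|v|$.

*Case 1: at least half of the candidates, by measure, have $|\zeta|>\mu\rho$.* Keep those. Since $|Av-b_1|\le\rho$, they satisfy $|\nabla f|\le6|\zeta|$.

*Case 2: otherwise.* Keep the candidates with $|\zeta|\le\mu\rho$. If $\operatorname{dist}(v,L_j)>\tau\rho$, the round is a reveal: choose $b_{2j+2}$ and $b_{2j+3}$ so that $v\in L_{j+1}$, and increase $j$ by one.

Now let $\bar v$ be the projection of $v$ onto $L_j$, and put $g=A\bar v-b_1$. This vector is already determined. Since $|v-\bar v|\le\tau\rho$, inequality (13) gives
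$$|g|\ge0.9\,\omega\rho,\qquad|Av-b_1-g|\le|g|/9.$$

- *Case 2a: at least half of the remaining candidates have $|\zeta|>\mu|g|/4$.* Keep those. By (12), $|\nabla f|\le(\sqrt2+\frac{40}9)|\zeta|\le6|\zeta|$.
- *Case 2b: otherwise.* Keep those with $|\zeta|\le\mu|g|/4$ and answer $a=-(g,0)/|g|$. Then
$$|\nabla f-\mu(g,0)|\le\big(\tfrac{\sqrt2}4+\tfrac19\big)\mu|g|\le\mu|g|/2,$$
so this answer has margin at least $\sqrt3/2$.

It remains to answer in Cases 1 and 2a. Let $\sigma$ be uniform on $\{\pm1\}^q$. Then $\mathbb E\langle\sigma,\zeta\rangle^2=|\zeta|^2$ and $\mathbb E\langle\sigma,\zeta\rangle^4\le3|\zeta|^4$. The Paley–Zygmund inequality and symmetry give
$$\Pr\big[\langle\sigma,-\zeta\rangle\ge|\zeta|/2\big]\ge3/32.$$
Hence some $\sigma$ satisfies this inequality for at least $3/32$ of the remaining candidates. Keep those and answer $a=(0,\sigma/\sqrt q)$. Its margin is at least $1/(12\sqrt q)\ge\gamma$.

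In every case, the answer is valid for all kept matrices and every completion of the basis. In every case also $|\nabla f|>\mu\omega/5=3\epsilon$, so $|\nabla J|>\epsilon$.

*The count.* Each round keeps a fraction at least $\frac14\cdot\frac3{32}>2^{-6}$ of the candidates. After $k$ rounds their measure is therefore at least $2^{-6k-1}$.

Fix the resulting transcript. Every candidate satisfies $|y-Wv|\le\mu\rho$ at every reveal. At a reveal, $v$ has distance more than $\tau\rho$ from the span of the vectors $v$ of earlier reveals. Condition on the restriction of $W$ to that span. Under $\nu$, the coordinates of $Wv$ are then independent Gaussians with standard deviation at least $\tau\rho/\sqrt{2qn}$. Thus the constraint has conditional probability at most
$$\big(\mu\sqrt{2qn}/\tau\big)^q\le(150\,\epsilon N^9)^q\le\epsilon^{q/2}.$$

If reveal $j_0$ occurs in round $k$, we obtain $2^{-6k-1}\le\epsilon^{qj_0/2}$. Hence
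$$k\ge\frac{qj_0}{14}\log_2\frac1\epsilon\ge\frac{qN}{112}\log_2\frac1\epsilon.$$
So the adversary can continue for at least this many rounds. Any remaining $W$, with any completion of the basis, gives one fixed cost consistent with all of them. Finally, $q=\Theta(\min\{N,\gamma^{-2}\})$. ∎

**Remark 4.** The upper bound applies to gradients with any relative error $\eta<1$, by taking $\gamma=\sqrt{1-\eta^2}$. For each fixed $\eta$, the quadratics (11) can therefore be minimized with $O(N\log(2/\epsilon))$ inexact gradients. This is within a logarithmic factor of the $N+1$ exact gradients that identify the cost.

### B. Directions Versus Magnitudes

Take any model $z(x,\theta)$ from Section II. Its *tracking model* has one task for each probe $x$, in which the desired trajectory is $z(x,\theta)$:
$$J_x(u,\theta)=\tfrac12|u-z(x,\theta)|^2.$$
Corrections address the whole trajectory. The negative gradient is $z(x,\theta)-u$, so the tracking model has the same dimension $\mathcal D$. Definition 1 and this construction apply equally to any family of targets that are continuous and affine in $\theta$.

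An *$\eta$-accurate gradient* is a vector $g$ with $|g+\nabla J|\le\eta|g|$. It reports a magnitude as well as a direction.

**Theorem 3.** Let $0<\eta\le\frac12$, and suppose $n=\mathcal D(\epsilon)$ is finite and at least $400/\eta^2$. For every deterministic robot in the tracking model, there are a weight $\theta^*\in\Theta$ and a sequence of at least $\eta^2n/1250$ tasks on all of which the residual exceeds $\epsilon/n$. This holds even when the robot receives an adversarially chosen $\eta$-accurate gradient after each task.

The proof is in Appendix B.

Let $K_{\rm dir}(\gamma,\epsilon)$ and $K_{\rm grad}(\eta,\epsilon)$ be the deterministic minimax numbers of corrections in a tracking model, under directional feedback and under $\eta$-accurate gradients respectively. In both, tasks are adversarial and the user corrects only residuals above $\epsilon$.

**Corollary 2.** There is a universal constant $C$ such that every tracking model with compact convex $\Theta$ and $1\le\mathcal D(\epsilon)<\infty$ satisfies, for $0<\eta\le\frac12$,
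$$K_{\rm dir}\Big(\gamma,\frac{16\epsilon}\gamma\Big)\le\frac{C}{\gamma^2\eta^2}\Big(1+K_{\rm grad}\Big(\eta,\frac{\epsilon}{\mathcal D(\epsilon)}\Big)\Big).$$

*Proof.* By (9), the left side is at most $66\gamma^{-2}\mathcal D(\epsilon)$. Either $\mathcal D(\epsilon)<400/\eta^2$, or Theorem 3 gives $\mathcal D(\epsilon)\le1250\,\eta^{-2}K_{\rm grad}(\eta,\epsilon/\mathcal D(\epsilon))$. ∎

Up to the stated change of tolerance, a direction that may be $89^\circ$ off is thus worth a constant fraction of a gradient accurate to one percent. The constant does not depend on the model, the number of weights or the horizon.

## VI. Conclusion

For convex sets of weights, a correction with an angle margin can be used as a measurement of the whole gradient that it addresses. This replaces the number of weights by an eluder dimension in the correction bound. For quadratic costs, the resulting dependence on dimension, margin and accuracy is optimal among deterministic robots in the range of Theorem 2. For tracking tasks, magnitudes of fixed relative accuracy save only a constant factor, up to the change of tolerance in Corollary 2.

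## Appendix A: Proof of Lemma 1

Take an independent sequence of length $n$ with scales at least $\epsilon$. Let $o_j=\Delta_j(x_j)/|\Delta_j(x_j)|$.

- In case (a), put $w_j=\theta_j-\theta_j'$ and $\phi_j=G(x_j)^{\mathsf T}o_j$.
- In case (b), put $w_j=W_{\theta_j,\theta_j'}^{\mathsf T}o_j$ and $\phi_j=\phi(x_j)$.

In both cases these vectors lie in $\mathbb R^d$ and satisfy
$$|\langle w_j,\phi_i\rangle|\le|\Delta_j(x_i)|,\qquad\langle w_j,\phi_j\rangle=|\Delta_j(x_j)|.$$
Moreover, $|w_j|\le B_1$ and $|\phi_j|\le B_2$ for some constants with $B_1B_2\le B$.

Let $M_j=B_1^{-2}I+\sum_{i<j}\phi_i\phi_i^{\mathsf T}/s_i^2$. By (2), $w_j^{\mathsf T}M_jw_j\le2$ and $\langle w_j,\phi_j\rangle\ge s_j$. The Cauchy–Schwarz inequality gives $\phi_j^{\mathsf T}M_j^{-1}\phi_j\ge s_j^2/2$. Hence $\det M_{j+1}\ge\frac32\det M_j$.

Bounding the final determinant by the trace yields
$$\Big(\frac32\Big)^n\le\Big(1+\frac{nB^2}{d\epsilon^2}\Big)^d.$$
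With $t=n/d$, this implies
$$t\ln\tfrac32\le\ln(1+t)+2\ln(1+B/\epsilon).$$
Since $\ln(1+t)\le t/5+0.81$, we get $t\le4+10\ln(1+B/\epsilon)\le10\ln(2+2B/\epsilon)$. ∎

## Appendix B: Proof of Theorem 3

*1) A subsequence with little interference.* Take an independent sequence of length $n$ with scales at least $\epsilon$. For $j<l$ put $c_{jl}=|\Delta_l(x_j)|^2/s_j^2$. By (2), $\sum_{j<l}c_{jl}\le n$.

Let $p=\lfloor\eta^2n/100\rfloor\ge4$. A uniformly random subset of $p$ indices contains any given pair with probability at most $(p/n)^2$. So some subsequence of length $p$, relabeled $1,\dots,p$, satisfies
$$\sum_{j<l\le p}c_{jl}\le p^2/n\le\eta^2p/100. \tag{14}$$

For $\xi\in\{\pm1\}^p$ define
$$\theta(\xi)=\frac1p\sum_{l=1}^p\Big(\frac{\theta_l+\theta_l'}2+\xi_l\frac{\theta_l-\theta_l'}2\Big).$$
This weight belongs to $\Theta$ by convexity. For vectors $\bar z_j$ that do not depend on $\xi$,
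$$z(x_j,\theta(\xi))=\bar z_j+\frac1{2p}\sum_{l=1}^p\xi_l\Delta_l(x_j).$$

*2) Many usable sign vectors.* Call $j$ *bad* for $\xi$ if $|\sum_{l>j}\xi_l\Delta_l(x_j)|>\eta s_j$. For uniform $\xi$, Markov's inequality and (14) bound the expected number of bad indices by $p/100$. So at least $2^{p-1}$ sign vectors have at most $p/50$ bad indices.

Classify these vectors by their bad set and their values on it. Let $h_2$ be the binary entropy. The number of classes is at most $2^{(h_2(0.02)+0.02)p}\le2^{0.17p}$. Hence some class $\Xi$ has $|\Xi|\ge2^{0.83p-1}$.

*3) A deep branching tree.* We use the standard counting argument for mistake trees; see [17]. Form the prefix tree of $\Xi$ and give each leaf rank $0$. A node with two children of equal rank $h$ receives rank $h+1$. Every other internal node receives the largest rank among its children.

Induction with Pascal's identity shows that a node of height $t$ and rank $h$ has at most $\sum_{i\le h}\binom ti$ leaves. If the root had rank at most $p/10$, we would get
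$$|\Xi|\le2^{h_2(0.1)p}\le2^{0.47p}<2^{0.83p-1},$$
a contradiction. The rank of the root therefore exceeds $p/10\ge\eta^2n/1250$.

*4) The adversary.* Descend the tree, fixing $\xi_1,\xi_2,\dots$ in order. If a child has the same rank as the current node, move to it without presenting a task.

Otherwise there are two children whose ranks are smaller by one. Present task $x_j$, where $j$ is the next coordinate. After seeing the robot's trajectory $u$, choose $\xi_j$ so that
$$g=\bar z_j+\frac1{2p}\sum_{l\le j}\xi_l\Delta_l(x_j)-u$$
has norm at least $s_j/(2p)$. This is possible because $|\Delta_j(x_j)|\ge s_j$. Report $g$. The number of tasks presented equals the rank of the root.

Let $\xi$ be the leaf reached, and set $\theta^*=\theta(\xi)$. No presented index is bad, because all members of $\Xi$ agree on their common bad set. The true negative gradient therefore differs from $g$ by at most $\eta s_j/(2p)\le\eta|g|$. Its norm is at least $(1-\eta)s_j/(2p)\ge\epsilon/(4p)>\epsilon/n$. ∎

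## Appendix C: Discussion

### A. Convexity of the Weight Set Is Necessary

Let $\Theta=\{\pm1\}^n$, and let $w_0$ and $(w_\theta)_{\theta\in\Theta}$ be orthonormal. Give tracking task $j$ the target $\theta_jw_0+\frac12w_\theta$, where $\theta_j$ now denotes a coordinate of $\theta$. On every task, the targets of two distinct weights have squared distance between $\frac12$ and $\frac92$. So (2) gives $\mathcal D(\epsilon)\le10$ for all $\epsilon$.

Present the tasks in order. After seeing $u$, choose $\theta_j$ with $\theta_j\langle w_0,u\rangle\le0$, and answer in the direction of $\theta_jw_0-u$. This vector has norm at least $1$ and is within $\frac12$ of the negative gradient. Every deterministic robot therefore receives $n$ corrections with margin at least $\sqrt3/2$ and residual at least $\frac12$. Theorem 1 does not extend to nonconvex $\Theta$.

### B. Noisy Corrections

A correction that violates (1) can exclude $\theta^*$ from the search space. Random errors can be handled by averaging, as proposed in [1].

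Suppose the user gives $M$ corrections for the same probe, each with conditional expected cosine at least $\gamma$ with $z_k(\theta^*)$. Their average has norm at most one. By the Azuma–Hoeffding inequality, its direction has margin at least $\gamma/2$ with probability at least $1-e^{-M\gamma^2/8}$. We give no guarantee for adversarial violations of (1).

### C. Sparse Corrections and Computation

The saving over half-space cuts requires corrections that are correlated with a gradient in many inputs. For single keystrokes, Lemma 1(a) gives a bound linear in the number of weights.

By (10), $k$ iterations solve at most $(2+\beta)k$ convex programs, in addition to the calls to the planner. Our analysis assumes exact solutions and counts corrections. It does not address bit complexity.
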